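# Sharp bidirectional information bounds on shallow-gradient navigation by contracting nonlinear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das and ten Wolde recently showed, in two minimal models, that navigation in shallow gradients is determined by the feedforward and feedback transfer entropies $\mathcal T_{\rm FF}$ and $\mathcal T_{\rm FB}$. They proposed that these Behavioral Equations of State (BESTs) are system independent. Here, we determine what replaces them when the sensor is any smooth contracting network with additive Gaussian noise and the motor is linearly damped. For spatial sensing, we treat unbiased cells with isotropic gain, nonlinear actuators of any strength, and Lipschitz landscapes in any dimension. We prove that, to leading order in the steepness, the normalized localization is at most $\mathcal T_{\rm FF}\Phi(\mathcal T_{\rm FB})$. The function $\Phi$ follows the BEST up to its maximum and is constant beyond it. Every positive value on or below this curve is attained. In one dimension, the rising branch is attained only by cells that reduce to the linear minimal model. For temporal sensing, with weak, bounded couplings that are odd in the velocity and an unbiased actuator, we derive a general equation of state with one efficiency factor, and find the best possible bound on that factor.

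---

A chemotactic cell is a closed loop. Its position sets the signal at its receptors, the signal drives a noisy biochemical network, and the network drives a noisy motor that moves the cell. Errors in either half of the loop degrade navigation. Transfer entropy [1] measures the fidelity of each half, so one can ask how well a cell can navigate when both transfer entropies are given.

The limits set by the sensory half are well studied. Information rates bound the suppression of molecular fluctuations [2], the cost of linear control [3], and the drift of bacteria [4]. Leighton et al. recently bounded steady-state performance by the feedforward transfer entropy for arbitrary controllers [5]. These bounds do not involve the information that flows back through the motor.

Das and ten Wolde related performance to both flows [6]. For a linear cell with one sensory variable near a shallow harmonic peak, they obtained

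$$
\frac{\mathcal P}{\mathcal P_0}=\mathcal T_{\rm FF}\,\frac{4\sqrt{\mathcal T_{\rm FB}(1+\mathcal T_{\rm FB})}}{(1+2\mathcal T_{\rm FB})^2}. \tag{1}
$$

For a weakly coupled bilinear cell on a ramp, they obtained

$$
\frac{\mathcal P}{\mathcal P_0}=4\,\frac{\rho}{1+\rho}\sqrt{\mathcal T_{\rm FF}\mathcal T_{\rm FB}}, \tag{2}
$$

where $\rho$ is the ratio of the sensory and motor relaxation rates. Both relations come from solving a model and eliminating its parameters. That route is closed for general nonlinear networks, whose transfer entropies have no closed form. It has therefore been unclear whether such networks obey these relations, fall short of them, or exceed them.

We answer this question for contracting networks of any size with additive noise, in shallow gradients. For spatial sensing, we do not compute the transfer entropies. We show that each of them limits one of the two gains in the loop, and this yields the exact region of attainable performance at every actuation strength. For temporal sensing at weak actuation, we identify the factor that replaces $\rho/(1+\rho)$ and bound it sharply.

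## Results

Throughout, the sensory output is a vector $f\in\mathbb R^n$. Without input, it obeys
$$df=b(f)\,dt+\sqrt{2D_f}\,dB^f .$$
We call a function *regular* if it is smooth and its derivatives of each order $\ge1$ are bounded. We assume that $b$ is regular and *contracting* [7] at a rate $F>0$:

$$
[b(f)-b(f')]\cdot(f-f')\le -F|f-f'|^2 . \tag{3}
$$

The network may be nonlinear and may break detailed balance. The models of Ref. [6] have $n=1$ and $b=-Ff$.

We write $P_t$ for the transition semigroup of the network without input, and $p$ for its unique stationary density, which is smooth and positive. By a steady state we mean a stationary solution with finite second moments. Brackets $\langle\cdot\rangle$ denote steady-state averages. All proofs are in Materials and Methods.

### Nonlinear model for spatial sensing

The cell has position $x\in\mathbb R^d$ and velocity $v$, and obeys

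$$
\begin{aligned}
dx&=v\,dt,\\
df&=[b(f)+s(x)]\,dt+\sqrt{2D_f}\,dB^f,\\
dv&=[-Hv+a(f)]\,dt+\sqrt{2D_v}\,dB^v,
\end{aligned} \tag{4}
$$

with $H,D_f,D_v>0$ and independent standard Brownian motions $B^f$ and $B^v$.

The input $s:\mathbb R^d\to\mathbb R^n$ combines the concentration profile with the receptor response. We call it a *landscape of steepness $k$* if $s(0)=0$ and $|s(x)-s(x')|\le k|x-x'|$. It need not be linear, monotone or a gradient.

The actuator $a:\mathbb R^n\to\mathbb R^d$ is any regular function with two properties. It is *unbiased*, meaning $\langle a\rangle_p=0$. Its static gain, which is the linear response of the mean force to a constant input, is *isotropic*:

$$
\mu\equiv\int_0^\infty\langle\nabla P_ta\rangle_p\,dt,\qquad \mu\mu^{T}=m^2I_d\quad\text{for some }m\ge0. \tag{5}
$$

Isotropy is automatic for $d=1$. We do not assume that $a$ is small. By a *cell* we mean a choice of $(b,a,H,D_f,D_v)$ with these properties.

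For diffusions, the full-history transfer entropy rates are filtering errors [6, 8]:

$$
\dot{\mathcal T}_{\rm FF}=\frac{\langle|s(x)-\hat s|^2\rangle}{4D_f},\qquad
\dot{\mathcal T}_{\rm FB}=\frac{\langle|a(f)-\hat a|^2\rangle}{4D_v}. \tag{6}
$$

Here $\hat s$ is the conditional mean of $s(x)$ given the history of $f$, and $\hat a$ is that of $a(f)$ given the history of $x$. We use the normalizations of Ref. [6], taken per spatial dimension:

$$
\mathcal T_{\rm FF}=\frac{\dot{\mathcal T}_{\rm FF}}{dH},\qquad
\mathcal T_{\rm FB}=\frac{\dot{\mathcal T}_{\rm FB}}{dF},\qquad
\mathcal P=\frac{d}{\langle|x|^2\rangle},\qquad \mathcal P_0=\frac{H^3}{D_v}.
$$

The minimal model is the case $d=n=1$, $b=-Ff$, $a=Jf$, $s=-kx$, with the sensory gain absorbed into $k$. In that model, $\mathcal P$ and $\mathcal T_{\rm FF}$ are both of order $k$.

### Bidirectional information sets the exact limit on localization in shallow gradients

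Let $T^*=(\sqrt2-1)/2$ be the feedback information at which Eq. (1) peaks, and define

$$
\Phi(T)=\begin{cases}\dfrac{4\sqrt{T(1+T)}}{(1+2T)^2},&0\le T\le T^*,\\[2mm] 1,&T\ge T^*.\end{cases}
$$

**Theorem 1.**

*(i) Bound. For every cell and every $\delta>0$ there is a $k_0>0$ such that every steady state, in every landscape of steepness $k\le k_0$, satisfies*

$$
\frac{\mathcal P}{\mathcal P_0}\le\mathcal T_{\rm FF}\,\Phi(\mathcal T_{\rm FB})+\delta k. \tag{7}
$$

*(ii) Attainability. Let $T>0$ and $0<z\le\Phi(T)$. There are a linear cell with $n=2d$ and linear landscapes such that, as $k\to0$, $\mathcal T_{\rm FB}=T$, the ratio $\mathcal P/k$ has a positive limit, and $\mathcal P/(\mathcal P_0\mathcal T_{\rm FF})\to z$.*

*(iii) Equality. Fix a cell with $d=1$. Suppose that along a sequence of steady states with $k\to0$, the ratio $\mathcal P/k$ has a finite positive limit, $\mathcal T_{\rm FB}\to T\in(0,T^*]$, and $\mathcal P/(\mathcal P_0\mathcal T_{\rm FF})\to\Phi(T)$. Then $m>0$, and with $e=\mu^T/m$ and $y=e\cdot(f-\langle f\rangle_p)$,*

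$$
e\cdot b(f)=-Fy,\qquad a(f)=mFy .
$$

*Moreover, $k^{-1/2}\,e\cdot s(k^{-1/2}\xi)$ converges locally uniformly to a negative multiple of $\xi$.*

Parts (i) and (ii) together settle which performances are possible. Consider all cells, and all limits $k\to0$ in which $\mathcal P/k$ stays bounded away from zero. The possible limits of $\big(\mathcal T_{\rm FB},\,\mathcal P/(\mathcal P_0\mathcal T_{\rm FF})\big)$ form exactly the set
$$\{(T,z):T>0,\ 0<z\le\Phi(T)\}.$$
No equality between these quantities can therefore hold across the class, and Eq. (7) cannot be tightened.

Part (iii) says that, on the rising branch and in one dimension, a cell lies on the BEST only if the variables $(x,y,v)$ obey the minimal model in the limit. Any nonlinearity in the actuator, or in the relaxation of the variable that it reads, puts the cell strictly below the curve.

### Strong feedback information need not be harmful

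From Eq. (1), Ref. [6] deduced three upper bounds on $\mathcal P/\mathcal P_0$ in the minimal model: $4\mathcal T_{\rm FF}\sqrt{\mathcal T_{\rm FB}}$, $\mathcal T_{\rm FF}$, and $\mathcal T_{\rm FF}/\mathcal T_{\rm FB}$. Since $\Phi(T)\le\min\{4\sqrt T,1\}$, Theorem 1 extends the first two to all cells of our class, up to $o(k)$.

The third does not extend. By part (ii), two linear sensory components per dimension reach $\mathcal P/\mathcal P_0\simeq\mathcal T_{\rm FF}$ at any $\mathcal T_{\rm FB}\ge T^*$. Only low-frequency sensory noise makes the cell wander, whereas noise at all frequencies contributes to the feedback information.

### Each transfer entropy limits one gain

The proof uses each transfer entropy rate twice. By Eq. (6), it is the error with which an observer estimates a force. It also limits how sharp the observer's posterior can be, because noise keeps broadening the posterior and only new information narrows it. A Cramér–Rao argument combines these two roles into a bound on the mean gain.

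In terms of the dimensionless gain $\gamma=m\sqrt{D_f/D_v}$, the two halves of the loop give, in the limit $k\to0$ with $\mathcal P$ of order $k$,

$$
\frac{\mathcal P}{\mathcal P_0\mathcal T_{\rm FF}}\le\frac{2\gamma}{1+\gamma^2},\qquad
\gamma^2\le4\mathcal T_{\rm FB}(1+\mathcal T_{\rm FB}). \tag{8}
$$

Both are equalities in the minimal model. Maximizing the first expression subject to the second inequality gives $\Phi$.

### Nonlinear model for temporal sensing

On a linear ramp, we take $v\in\mathbb R$ and

$$
\begin{aligned}
df&=[b(f)+G\,s(f,v)]\,dt+\sqrt{2D_f}\,dB^f,\\
dv&=[-Hv+J\,a(f,v)]\,dt+\sqrt{2D_v}\,dB^v .
\end{aligned} \tag{9}
$$

Here $G>0$ is proportional to the slope of the ramp, and $J>0$ is the actuator gain. The couplings $s$ and $a$ are bounded, regular and not identically zero. Both are odd in $v$, because the input changes sign with the swimming direction and the motor has no preferred direction. The actuator is unbiased: $\langle a(\cdot,v)\rangle_p=0$ for every $v$. The couplings $s=v$ and $a=fv$ of Ref. [6] are mean-square limits of such functions.

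The rates are given by Eq. (6), with $Gs$ and $Ja$ in place of $s$ and $a$, and the history of $v$ in place of that of $x$. As in Ref. [6], we set $\mathcal T_{\rm FF}=\dot{\mathcal T}_{\rm FF}/H$, $\mathcal T_{\rm FB}=\dot{\mathcal T}_{\rm FB}/F$, $\mathcal P=\langle v\rangle$, $\mathcal P_0=\sqrt{D_v/H}$ and $\rho=F/H$.

### One efficiency factor determines the drift at weak coupling

Let $U_t$, $\langle\cdot\rangle_0$ and $\|\cdot\|_0$ be the semigroup, stationary average and $L^2$ norm of the uncoupled system, $G=J=0$. Define the efficiency

$$
\eta=\frac{\sqrt{FD_f}}{\|s\|_0\|a\|_0}\int_0^\infty\langle s\cdot\nabla_fU_ta\rangle_0\,dt . \tag{10}
$$

**Theorem 2.** *Fix $b$, $s$ and $a$ as above. As $(G,J)\to(0,0)$, the steady states of Eq. (9) satisfy*

$$
\frac{\mathcal P}{\mathcal P_0}=4\,[\eta+o(1)]\sqrt{\mathcal T_{\rm FF}\mathcal T_{\rm FB}},\qquad
|\eta|\le\begin{cases}\rho/(1+\rho),&\rho\ge1,\\ \sqrt\rho/2,&\rho\le1.\end{cases} \tag{11}
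$$

*For every $\rho$, this bound is the supremum of $\eta$ over the class.*

The bilinear model has $\eta=\rho/(1+\rho)$, which is Eq. (2). For $\rho\ge1$, the temporal BEST is thus the best that any of these networks can do at weak coupling. For $\rho<1$, a network can do better by routing the signal through a faster component that relaxes at the rate $H$. A similar matching of timescales appears in the optimal response kernel of Mattingly et al. [4].

## Discussion

For contracting networks in shallow gradients, the spatial BEST survives in a precise form. Up to the feedback information $T^*$, it is a sharp upper bound that does not depend on the size of the network, its nonlinearities, or the shape of the landscape. Beyond $T^*$, its decline is a feature of the minimal model. Cells in this class should therefore be expected to lie on or below the curve $\Phi$, and they need not collapse onto it.

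The closest general bound that we know is that of Leighton et al. [5]. Applied to $x+v/H$, which diffuses freely without actuation, it gives $\mathcal P/\mathcal P_0\le\mathcal T_{\rm FF}$ at leading order. It holds for a wider class of controllers than ours. Within our class, Theorem 1 improves it by the factor $\Phi(\mathcal T_{\rm FB})$, which vanishes with the feedback information. Chen et al. [9] also connect performance to information flows in both directions. Their relation is a leading-order expansion with model-dependent coefficients, for single-step transfer entropies between signal and action.

The contraction rate in Theorem 1 cannot be replaced by the slowest relaxation eigenvalue. Take the cascade $b=(-Ff_1,\ \Gamma f_1-Ff_2)$ with $\Gamma\neq0$ and $a=Jf_2$. Both eigenvalues are $-F$, but Eq. (3) fails at the rate $F$. We show below that a suitable $J$ gives $\mathcal P/\mathcal P_0\simeq\mathcal T_{\rm FF}$ although $\dot{\mathcal T}_{\rm FB}/F<T^*$.

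Our results have other limits. The feedforward information is measured to the full state of the network, and we give no rate for the remainder in Eq. (7). Theorem 2, like Eq. (2), needs weak actuation. Networks and motors with discrete jumps are not covered, so the theorems do not apply to the run-and-tumble simulations of Ref. [6]. Finding the attainable region for those systems, and for steep gradients, remains open.

## Materials and Methods

### Notation and two quoted results

We write $\|\cdot\|$ for the $L^2$ norm of a random variable, $h$ for differential entropy, and $D_0=D_v/H^2$. Constants $C$ do not depend on the small parameters.

**Gaussian channel with feedback** [8]. Let $dY=c_t\,dt+\sqrt{2D}\,dB$, where $c_t$ is a causal functional of $Y$ and of a message $M$ independent of $B$, and $E\int_0^\tau|c_t|^2dt<\infty$. Then

$$
I(M;Y_{[0,\tau]})=\frac1{4D}\int_0^\tau E\,\big|c_t-E[c_t\mid Y_{[0,t]}]\big|^2dt . \tag{12}
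$$

**Stationary densities** [10]. Let $\mathbf D$ be a constant positive definite matrix, $q$ a probability measure and $\beta\in L^2(q)$. Suppose that $\int[\beta\cdot\nabla\theta+\mathrm{tr}(\mathbf D\nabla^2\theta)]\,dq=0$ for all $\theta\in C_c^\infty$. Then $q$ has a density with $\sigma_q=\nabla q/q\in L^2(q)$, and

$$
\int\sigma_q\cdot\mathbf D\sigma_q\,dq=\int\beta\cdot\sigma_q\,dq . \tag{13}
$$

For $\mathbf D=I$, this holds because $\sigma_q$ is the orthogonal projection of $\beta$ onto the closure of the gradients in $L^2(q)$. The general case follows by a linear change of coordinates.

### Transfer entropy bounds the Fisher information of the posterior

The next lemma is a weak, closed-loop form of the relation between Shannon and Fisher information found by Mayer-Wolf and Zakai [11] (see also Ref. [12]). The proof given here needs no smoothness of the posterior.

**Lemma 1.** *In a steady state of Eq. (4), make either of the following choices.*

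- *(FF) $Z=x+v/H$, $D=D_0$, $b_Z=0$, $\dot{\mathcal T}=\dot{\mathcal T}_{\rm FF}$, and $\mathcal Y_t$ is the history of $f$ up to time $t$.*
- *(FB) $Z=f$, $D=D_f$, $b_Z=b$, $\dot{\mathcal T}=\dot{\mathcal T}_{\rm FB}$, and $\mathcal Y_t$ is the history of $x$ up to time $t$.*

*Let $u(z)=\sum_j\zeta_j\chi_j(z)$ be a finite sum, with vector fields $\chi_j\in C_c^\infty$ and bounded $\mathcal Y_0$-measurable coefficients $\zeta_j$. Then*

$$
D\,\langle\operatorname{div}u(Z_0)\rangle^2\le\big(\dot{\mathcal T}-\langle\operatorname{div}b_Z\rangle\big)\,\langle|u(Z_0)|^2\rangle . \tag{14}
$$

*Proof.* In both cases,
$$dZ=[b_Z(Z)+c_t]\,dt+\sqrt{2D}\,dN,$$
where $c_t$ is $\mathcal Y_t$-measurable. The observed process, $f$ or $v$, is driven by a Brownian motion independent of $N$. Fix $t>0$ and let $N$ denote the increments of the noise on $[0,t]$. They are independent of the past at time $0$.

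We first check that $h_0=h(Z_t|\mathcal Y_t)$, which does not depend on $t$, is finite. The second moment bounds it above. For the lower bound, condition on the full past at time $0$. By Girsanov's theorem, the paths of $Z$ and of the observed process on $[0,t]$ have finite mean relative entropy with respect to independent Brownian motions. Under that reference law, $Z_t$ has a bounded Gaussian density given the observed path. The chain rule then gives $h(Z_t|\text{past},\mathcal Y_t)>-\infty$, and so $h_0>-\infty$.

Apply Eq. (12) conditionally on $\mathcal Y_0$, taking as message the state at time $0$ together with $N$. With Eq. (6), this gives

$$
I(Z_0,N;\mathcal Y_t\mid\mathcal Y_0)\le t\,\dot{\mathcal T}.
$$

Given $\mathcal Y_t$ and $N$, the map $Z_0\mapsto Z_t$ is a diffeomorphism with log-Jacobian $\int_0^t\operatorname{div}b_Z(Z_{t'})\,dt'$. Hence $h(Z_t|\mathcal Y_t,N)=h(Z_0|\mathcal Y_t,N)+t\langle\operatorname{div}b_Z\rangle$, which reads

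$$
h_0-I(N;Z_t\mid\mathcal Y_t)=h_0-I(Z_0;\mathcal Y_t\mid\mathcal Y_0,N)+t\langle\operatorname{div}b_Z\rangle .
$$

Solving for $I(N;Z_t|\mathcal Y_t)$ and adding $I(N;\mathcal Y_t)=I(N;\mathcal Y_t|\mathcal Y_0)$, we obtain

$$
I(N;Z_t,\mathcal Y_t)=I(Z_0,N;\mathcal Y_t\mid\mathcal Y_0)-t\langle\operatorname{div}b_Z\rangle\le t\big(\dot{\mathcal T}-\langle\operatorname{div}b_Z\rangle\big).
$$

If $N$ were independent of $(Z_t,\mathcal Y_t)$, then $\exp[\lambda u(Z_t)\cdot N_t-\lambda^2t|u(Z_t)|^2/2]$ would have mean one. The variational formula for relative entropy therefore gives, for every real $\lambda$,

$$
I(N;Z_t,\mathcal Y_t)\ge\lambda\langle u(Z_t)\cdot N_t\rangle-\tfrac12\lambda^2t\,\langle|u(Z_t)|^2\rangle .
$$

By Itô's formula, $\langle u(Z_t)\cdot N_t\rangle=t\sqrt{2D}\,\langle\operatorname{div}u(Z_0)\rangle+o(t)$. The drift of $u(Z)$ contributes only $O(t^{3/2})$, since it is bounded in $L^2$. Divide by $t$, let $t\to0$, and optimize over $\lambda$. ∎

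### Response of a contracting network

Equation (3) implies that the Jacobian $M_t=\partial f_t/\partial f_0$ of the network without input has operator norm at most $e^{-Ft}$. Differentiating the flow once more shows that its second derivatives are $O(e^{-Ft})$. For regular $g$, the function

$$
\psi_g=\int_0^\infty(P_tg-\langle g\rangle_p)\,dt \tag{15}
$$

is therefore $C^2$ with bounded first and second derivatives. It solves $L\psi_g=\langle g\rangle_p-g$, where $L=b\cdot\nabla+D_f\Delta$. The next lemma rests on the gradient estimate of Bakry and Émery [13]. Its norms are those of $L^2(p)$.

**Lemma 2.** *Let $g$ be regular.*

*(a) For $\lambda\ge0$,*

$$
\int_0^\infty e^{-\lambda t}\|\nabla P_tg\|\,dt\le\frac{\|g\|}{\sqrt{D_f}}\times
\begin{cases}\sqrt F/(F+\lambda),&\lambda\le F,\\ 1/(2\sqrt\lambda),&\lambda\ge F.\end{cases}
$$

*(b) There are a matrix field $W(f)$ of operator norm at most $1/F$ and, for each unit vector $e$, a function $\phi_e$ with $\|\phi_e\|^2\le1/(FD_f)$, both independent of $g$, such that*

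$$
\int_0^\infty\langle e\cdot\nabla P_tg\rangle_p\,dt=\langle\nabla g\cdot We\rangle_p=\langle g\,\phi_e\rangle_p . \tag{16}
$$

*(c) If $\|\phi_e\|^2=1/(FD_f)$, then $e\cdot b(f)=-F\,e\cdot(f-\langle f\rangle_p)$.*

*Proof.* (a) From $\nabla P_tg=E[M_t^T\nabla g(f_t)]$ we get $|\nabla P_tg|\le e^{-Ft}P_t|\nabla g|$. By the semigroup property, $\nu(t)=e^{Ft}\|\nabla P_tg\|$ is nonincreasing. Invariance of $p$ gives $\frac{d}{dt}\|P_tg\|^2=-2D_f\|\nabla P_tg\|^2$, so

$$
2D_f\int_0^\infty\|\nabla P_tg\|^2dt=\operatorname{Var}_pg . \tag{17}
$$

The case $\lambda\ge F$ follows from the Cauchy–Schwarz inequality. For $\lambda\le F$, let $\tau_c$ be an exponential time of rate $c$. Then $\tau_{2F}$ is stochastically smaller than $\tau_{F+\lambda}$, and

$$
(F+\lambda)\int_0^\infty e^{-\lambda t}\|\nabla P_tg\|\,dt=E\nu(\tau_{F+\lambda})\le E\nu(\tau_{2F})\le\sqrt{E\nu(\tau_{2F})^2}=\sqrt{\frac{F\operatorname{Var}_pg}{D_f}} . \tag{18}
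$$

(b) Let $f_0$ have law $p$, and put $W(f)=\int_0^\infty E[M_t\mid f_t=f]\,dt$. This gives the first equality and the bound on $W$. By (a) with $\lambda=0$, the left side of Eq. (16) is a linear functional of norm at most $(FD_f)^{-1/2}$ on $L^2(p)$. The Riesz theorem supplies $\phi_e$, which has mean zero.

(c) By Eq. (17), the map $g\mapsto(\nabla P_tg)_{t>0}$ extends continuously from $L^2(p)$ to $L^2(dt\otimes p)$. For almost every $t$, the extension is the weak gradient of $P_tg$, and $\nu$ remains nonincreasing outside a null set.

Take $g=\phi_e$ and $\lambda=0$. The hypothesis forces equality in $\langle e\cdot\nabla P_tg\rangle_p\le\|\nabla P_tg\|$ and in Eq. (18). Thus $\nabla P_t\phi_e=c\exp(-Ft)\,e$ for almost every $t$, with a constant $c>0$. With $y=e\cdot(f-\langle f\rangle_p)$, this means $P_t\phi_e=c\exp(-Ft)\,y$. Letting $t\to0$ gives $\phi_e=cy$. Hence $P_ty=\exp(-Ft)\,y$, and $e\cdot b=Ly=-Fy$. ∎

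### Proof of the bound in the spatial-sensing model

Fix a cell, and take any sequence of landscapes and steady states with $k\to0$ and $\mathcal P/k$ bounded away from zero. We show that, along a subsequence,

$$
\limsup\frac{\mathcal P}{k\mathcal P_0}\le\lim\frac{\mathcal T_{\rm FF}\,\Phi(\mathcal T_{\rm FB})}{k}<\infty . \tag{19}
$$

This proves Theorem 1(i), because a sequence that violates Eq. (7) has $\mathcal P/k\ge\delta\mathcal P_0$ and contradicts Eq. (19).

**Step 1: compactness.** Put $\varepsilon=\sqrt k$ and $S_\varepsilon(\xi)=s(\xi/\varepsilon)/\varepsilon$. Each $S_\varepsilon$ is 1-Lipschitz and vanishes at $0$. By assumption $\|\varepsilon x\|\le C$, so $\|s(x)\|\le C\varepsilon$ and $\dot{\mathcal T}_{\rm FF}\le C\varepsilon^2$.

Let $f'$ solve the network equation without input, with the same noise. Equation (3) gives $\frac d{dt}|f-f'|\le-F|f-f'|+|s(x)|$. The law of $f$ is therefore within $O(\varepsilon)$ of $p$ in quadratic Wasserstein distance. It follows that $f$, $a(f)$ and $v$ are bounded in $L^2$, and that $\dot{\mathcal T}_{\rm FB}$ is bounded.

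Pass to a subsequence along which $S_\varepsilon\to S$ locally uniformly, $\dot{\mathcal T}_{\rm FF}/\varepsilon^2\to\kappa$, $\mathcal T_{\rm FB}\to T$, and

$$
(\varepsilon x,\ f,\ \hat s/\varepsilon,\ \hat a)\to(\xi,\ f,\ \hat S,\ A)\quad\text{in law}.
$$

The limit variables are square integrable, and $f$ has law $p$. We write $E$ for averages over the limit law. Equation (6) and Fatou's lemma give

$$
\|S(\xi)-\hat S\|^2\le4D_f\kappa,\qquad\|a(f)-A\|^2\le4D_v\,dFT . \tag{20}
$$

**Step 2: scores.** Call a square-integrable function $\sigma(Z,Y)$ a *score* of the pair $(Z,Y)$ if

$$
E[\zeta(Y)\operatorname{div}\chi(Z)]=-E[\zeta(Y)\,\chi(Z)\cdot\sigma]
$$

for all bounded continuous $\zeta$ and all $\chi\in C_c^\infty$. Taking $\zeta=1$ shows that $E[\sigma|Z]$ is the logarithmic gradient of the density of $Z$. Taking for $\chi$ a constant vector times an expanding cutoff shows that $E[\sigma|Y]=0$.

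Apply Lemma 1 with coefficients that are bounded continuous functions of $\hat s/\varepsilon$ in case FF, and of $\hat a$ in case FB. In case FF, use fields of the form $\chi(\varepsilon Z)$, and note that $\varepsilon Z-\varepsilon x\to0$. All averages in Eq. (14) then converge. By the Riesz theorem, $(\xi,\hat S)$ has a score $\sigma_1$ and $(f,A)$ has a score $\sigma_2$, with

$$
\|\sigma_1\|^2\le\frac{\kappa}{D_0},\qquad\|\sigma_2\|^2\le\frac{dFT-\langle\operatorname{div}b\rangle_p}{D_f}. \tag{21}
$$

**Step 3: the slow motion.** We use the standard corrector method of averaging theory [14]. For $\theta,g\in C_c^\infty$, stationarity of $\theta(\varepsilon x)\psi_g(f)$ gives
$$\big\langle\theta(\varepsilon x)\,[g(f)-\langle g\rangle_p]\big\rangle=O(\varepsilon).$$
Hence $\xi$ and $f$ are independent.

Let $\psi=\psi_a$, defined componentwise by Eq. (15), so that $\mu=\langle\nabla\psi\rangle_p$. The corrected position $X=\varepsilon[x+(v+\psi(f))/H]$ satisfies $X-\varepsilon x\to0$ in $L^2$, and

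$$
dX=\frac{\varepsilon^2}{H}\nabla\psi(f)\,S_\varepsilon(\varepsilon x)\,dt+\frac\varepsilon H\Big[\sqrt{2D_v}\,dB^v+\sqrt{2D_f}\,\nabla\psi(f)\,dB^f\Big].
$$

Apply Itô's formula to $\theta(X)$, average, and divide by $\varepsilon^2$. The integrands are bounded in $L^2$, so we may pass to the limit. By independence, the law $q$ of $\xi$ satisfies the hypothesis of Eq. (13), with

$$
\beta=\frac{\mu S}{H},\qquad
\mathbf D=\frac{D_vI+D_f\langle\nabla\psi\nabla\psi^T\rangle_p}{H^2}\succeq D_0(1+\gamma^2)I . \tag{22}
$$

The matrix inequality follows from Jensen's inequality and Eq. (5), with $\gamma=m\sqrt{D_f/D_v}$.

**Step 4: the feedforward inequality.** We have $E[\sigma_1|\xi]=\sigma_q$ and $E[\sigma_1|\hat S]=0$. Equations (13) and (20)–(22) therefore give

$$
D_0(1+\gamma^2)\|\sigma_q\|^2\le E[\sigma_q\cdot\mathbf D\sigma_q]=E[\beta\cdot\sigma_q]
=\frac1HE\big[\mu(S(\xi)-\hat S)\cdot\sigma_1\big]
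\le\frac mH\sqrt{4D_f\kappa}\sqrt{\frac\kappa{D_0}}=2\kappa\gamma . \tag{23}
$$

Integration by parts gives the Cramér–Rao inequality $d=-E[\xi\cdot\sigma_q]\le\|\xi\|\|\sigma_q\|$. Together with Fatou's lemma, this yields

$$
\limsup\frac{\mathcal P}{k\mathcal P_0}\le\frac{D_0}{H}\frac{d}{\|\xi\|^2}\le\frac{D_0\|\sigma_q\|^2}{dH}\le\frac{\kappa}{dH}\,\frac{2\gamma}{1+\gamma^2}. \tag{24}
$$

Since $\kappa/(dH)=\lim\mathcal T_{\rm FF}/k$, this is the first inequality of Eq. (8). It also shows that $m>0$.

**Step 5: the feedback inequality.** Equation (13), applied to $p$, gives $D_f\|\nabla\log p\|^2=\int b\cdot\nabla p=-\langle\operatorname{div}b\rangle_p$. Put $\ell=\sigma_2-\nabla\log p(f)$. Then

$$
E[\ell\,|f]=0,\qquad\|\ell\|^2=\|\sigma_2\|^2-\|\nabla\log p\|^2\le\frac{dFT}{D_f}. \tag{25}
$$

With the notation $\nabla^*\chi=-\operatorname{div}(p\chi)/p$, the definition of $\sigma_2$ becomes

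$$
E[\zeta(A)\,\nabla^*\chi(f)]=E[\zeta(A)\,\chi(f)\cdot\ell]. \tag{26}
$$

Let $e_1,\dots,e_d$ be the rows of $\mu/m$, which are orthonormal. Put $w_i=We_i$ and $\phi_i=\phi_{e_i}$. Equation (16) says that $\nabla^*w_i=\phi_i$ weakly, and that $E[a_i\phi_i]=m$.

Equation (26) extends to $\chi=w_i$. To see this, first multiply $w_i$ by expanding cutoffs $\theta$, for which $\nabla^*(\theta w_i)=\theta\phi_i-\nabla\theta\cdot w_i\to\phi_i$ in $L^2(p)$. Then mollify each $\theta w_i$. This approximates both the field and its image under $\nabla^*$ in $L^2(p)$, because $p$ is smooth and positive. Since $\phi_i$ and $w_i\cdot\ell$ are square integrable, we may also take $\zeta(A)=A_i$ by truncation.

Thus $E[A_i\phi_i]=E[A_i\,w_i\cdot\ell]$. Also $E[a_i\,w_i\cdot\ell]=0$, by Eq. (25). Combining these identities,

$$
m=E\big[(a_i-A_i)(\phi_i-w_i\cdot\ell)\big].
$$

The two terms in the second factor are orthogonal, again by Eq. (25), and $\sum_i(w_i\cdot\ell)^2\le|W^T\ell|^2\le|\ell|^2/F^2$. Sum over $i$, and apply the Cauchy–Schwarz inequality with Eqs. (20) and (25) and Lemma 2(b):

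$$
(dm)^2\le4D_v\,dFT\Big(\sum_i\|\phi_i\|^2+\frac{dT}{FD_f}\Big)\le4d^2\,\frac{D_v}{D_f}\,T(1+T). \tag{27}
$$

This is $\gamma^2\le4T(1+T)$.

Finally, $2\gamma/(1+\gamma^2)$ is strictly increasing on $[0,1]$ and never exceeds $1$, while $4T^*(1+T^*)=1$. Hence $2\gamma/(1+\gamma^2)\le\Phi(T)$. Equation (24) and the continuity of $\Phi$ now give Eq. (19). ∎

### The case of equality

Assume the hypotheses of Theorem 1(iii), and pass to a subsequence as in Step 1. All inequalities in Eqs. (23) and (24) must then be equalities, and $2\gamma/(1+\gamma^2)=\Phi(T)$.

Since $T\le T^*$, it follows that $\gamma^2=4T(1+T)$, so Eq. (27) is an equality. Because $T>0$, this forces $\|\phi_e\|^2=1/(FD_f)$. Lemma 2(c) gives $e\cdot b=-Fy$.

Equality in the first step of Eq. (23) gives $\langle|\nabla\psi|^2\rangle_p=|\langle\nabla\psi\rangle_p|^2$. Thus $\nabla\psi\equiv\mu$, and $a=-L\psi=-m\,e\cdot b=mFy$.

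Equality in Eq. (24) makes $q$ a centered Gaussian with variance $\lim k/\mathcal P$. In one dimension, the current $\beta q-\mathbf Dq'$ is constant and integrable, so it vanishes. Hence
$$e\cdot S(\xi)=-\frac{H\mathbf D}{m\|\xi\|^2}\,\xi .$$
This limit does not depend on the subsequence, so the whole sequence $e\cdot S_\varepsilon$ converges to it. ∎

### Linear cells fill the allowed region

It suffices to treat $d=1$, since independent copies give any $d$. Let $b=-\Lambda f$, $a=j\cdot f$ and $s=-kx\,u$, where $-\Lambda$ is a stable matrix and $|u|=1$. Then $\mu=j^T\Lambda^{-1}$. Write $\mu u=m\cos\alpha$, and assume that this is positive. The zero eigenvalue of the system at $k=0$ moves to $-k\mu u/H+O(k^2)$, so the loop is stable for small $k$. Define

$$
r(\omega)=\frac{D_f}{D_v}\,\big|j^T(i\omega+\Lambda)^{-1}\big|^2,\qquad\text{so that } r(0)=\gamma^2 .
$$

An observer of $f$ knows $b(f)$ and $a(f)$, so these terms do not affect the error of the Kalman filter for $(x,v)$. The feedforward information is therefore that of the minimal model [6],

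$$
\mathcal T_{\rm FF}=\tfrac12\Big[\big(1+2kH^{-2}\sqrt{D_v/D_f}\big)^{1/2}-1\Big]=\frac{k}{2H^2}\sqrt{\frac{D_v}{D_f}}+O(k^2).
$$

An observer of $x$ knows the part of $f$ that is driven by $s$. The rest of $a(f)$ is a stationary Gaussian signal with spectrum $2D_vr(\omega)$, observed in white noise with spectrum $2D_v$. By stability, $x$ is in turn a causal functional of this observation. The Yovits–Jackson formula for the causal filtering error [15] then gives

$$
\mathcal T_{\rm FB}=\frac1{4\pi F}\int_{-\infty}^\infty\log[1+r(\omega)]\,d\omega . \tag{28}
$$

The positional variance is

$$
\langle x^2\rangle=\int\frac{d\omega}{2\pi}\,\frac{2D_v[1+r(\omega)]}{|i\omega(i\omega+H)+k\,j^T(i\omega+\Lambda)^{-1}u|^2}.
$$

For small $k$, the denominator is at least a constant times $\omega^2+k^2$. Rescaling $\omega$ by $k$ and using dominated convergence gives $k\langle x^2\rangle\to D_v(1+\gamma^2)/(H\mu u)$. Therefore

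$$
\frac{\mathcal P}{\mathcal P_0\mathcal T_{\rm FF}}\to\frac{2\gamma}{1+\gamma^2}\cos\alpha . \tag{29}
$$

Now take $\Lambda=\operatorname{diag}(F,F')$ with $F'\ge F$, so that Eq. (3) holds. Then
$$r(\omega)=\frac{r_1}{1+\omega^2/F^2}+\frac{r_2}{1+\omega^2/F'^2},$$
where $r_1,r_2\ge0$ can be set freely through $j$.

- For $T\le T^*$, take $r_1=4T(1+T)$ and $r_2=0$. Equation (28) gives $\mathcal T_{\rm FB}=(\sqrt{1+r_1}-1)/2=T$.
- For $T>T^*$, take $r_1=r_2=1/2$, so that $\gamma=1$. As $F'$ grows from $F$, Eq. (28) increases continuously from $T^*$ to infinity, and so takes the value $T$.

In both cases, the limit in Eq. (29) is $\Phi(T)\cos\alpha$. Rotating $u$ gives every value in $(0,\Phi(T)]$, which proves Theorem 1(ii). ∎

Equations (28) and (29) do not use contraction, so they also apply to the cascade in the Discussion. There
$$r(\omega)=\frac{r_1}{(1+\omega^2/F^2)^2}+\frac{r_2}{1+\omega^2/F^2},\qquad r_1>0 .$$
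Choose $J$ so that $r_1+r_2=1$, and take $\alpha=0$. The limit in Eq. (29) is then $1$. But $r(\omega)<(1+\omega^2/F^2)^{-1}$ for $\omega\ne0$, so Eq. (28) is smaller than $T^*$.

### Proof of the equation of state in the temporal-sensing model

**Drift.** The uncoupled system is contracting, so $\Psi=\int_0^\infty U_ta\,dt$ has bounded first and second derivatives, as in Eq. (15). It is odd in $v$. Stationarity of $v$ and of $\Psi(f,v)$ gives the exact relations

$$
H\langle v\rangle=J\langle a\rangle,\qquad\langle a\rangle=G\langle s\cdot\nabla_f\Psi\rangle+J\langle a\,\partial_v\Psi\rangle .
$$

Both $s\cdot\nabla_f\Psi$ and $a\,\partial_v\Psi$ are Lipschitz.

Let $J\operatorname{Lip}(a)<H/2$, and drive the systems with couplings $(G,J)$, $(0,J)$ and $(0,0)$ by the same noises. By Eq. (3) and the damping of $v$, the first two eventually differ by at most $CG$, and the last two by at most $CJ$. The same comparison shows that the $(0,J)$ system has a unique stationary law. That law is then symmetric under $v\to-v$, so the odd function $a\,\partial_v\Psi$ has mean zero under it. Hence $\langle a\,\partial_v\Psi\rangle=O(G)$, and

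$$
\langle v\rangle=\frac{GJ}{H}\big[\langle s\cdot\nabla_f\Psi\rangle_0+O(G+J)\big]. \tag{30}
$$

**Information.** The conditional mean $\hat a$ of $a$ at a time $\tau>0$ is a bounded functional of the history of $v$, and $\langle\hat a^2\rangle=\langle a(f_\tau,v_\tau)\,\hat a\rangle$. Switch off both couplings during $[0,\tau]$, keeping this functional fixed. By Girsanov's theorem and Pinsker's inequality, the last average changes by at most $C(G+J)\sqrt\tau$.

Under the new law, condition on the past at time $0$ and on the path of $v$. This replaces $a(f_\tau,v_\tau)$ by $[P_\tau a(\cdot,v_\tau)](f_0)$. Its mean modulus is at most $Ce^{-F\tau}$, because $a$ is Lipschitz and unbiased. Thus
$$\langle\hat a^2\rangle\le C(G+J)\sqrt\tau+Ce^{-F\tau}$$
for every $\tau$, and so $\langle\hat a^2\rangle\to0$. Exchanging the roles of $f$ and $v$, and using that $s$ is odd in $v$, gives $\langle|\hat s|^2\rangle\to0$ in the same way. Therefore

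$$
\mathcal T_{\rm FF}=\frac{G^2[\|s\|_0^2+o(1)]}{4D_fH},\qquad\mathcal T_{\rm FB}=\frac{J^2[\|a\|_0^2+o(1)]}{4D_vF}.
$$

Together with Eq. (30), this is the equation of state in Eq. (11).

**Bound on the efficiency.** Write $U_t=P_tQ_t$, where $Q_t$ is the Ornstein–Uhlenbeck semigroup of $v$. It is self-adjoint, and $\|Q_ts\|_0\le e^{-Ht}\|s\|_0$ because $s$ has mean zero in $v$. Hence

$$
|\langle s\cdot\nabla_fU_ta\rangle_0|=|\langle Q_ts\cdot\nabla_fP_ta\rangle_0|\le e^{-Ht}\|s\|_0\|\nabla_fP_ta\|_0 .
$$

The proof of Lemma 2(a) uses only the monotonicity of $\nu$ and Eq. (17). Both survive averaging the squared norms over $v$. Taking $\lambda=H$ gives $|\eta|\le F/(F+H)$ for $H\le F$, and $|\eta|\le\frac12\sqrt{F/H}$ for $H\ge F$.

**Sharpness.** Let $F'=\max\{F,H\}$, and take $n=1$ and $b=-F'f$, which satisfies Eq. (3). An uncoupled second component with rate $F$ may be added to make $F$ the exact contraction rate. Put $\theta_K(z)=K\tanh(z/K)$, $s=\theta_K(v)$ and $a=\theta_K(f)\theta_K(v)$.

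The estimate just proved makes the integral in Eq. (10) continuous in the $L^2$ norms of $s$ and $a$. As $K\to\infty$, $\eta$ therefore tends to its value for $s=v$ and $a=fv$. For these, $U_ta=e^{-(F'+H)t}fv$, and
$$\eta=\frac{\sqrt{FF'}}{F'+H}.$$
This equals the bound in Eq. (11) in both ranges of $\rho$. ∎
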